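\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\tup}[1]{\bm{\mathcal{#1}}}

\begin{document}

\title{Breakups Made Simple: A Short Proof of Off-the-Grid Blind Message Recovery and Users' Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several devices send short, linearly encoded messages over unknown multi-path channels, and one antenna records the sum. Daei, Razavikia, Skoglund, Fodor and Fischione gave a sample complexity bound under which atomic norm minimization separates the users exactly. We give a short, self-contained proof of their theorem. It rests on two elementary lemmas, one on trigonometric interpolation and one on the null space of bounded random measurements. It needs no random dual certificate, no matrix concentration and no kernel estimates from the literature. The conclusion is also stronger: the messages need not be random, one draw of the codebooks serves all messages and all separated channels, and a logarithmic factor disappears. As in the original proof, the codebooks of different users have vanishing cross moments. We show that this convention cannot be omitted.
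\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the Internet of Things, a device often has so little to send that a pilot signal would cost more than the message. It is then attractive to omit the pilots and let the receiver find the channels and the messages together. With $r$ devices, the receiver records
\begin{align}\label{eq.model}
y(t)=\sum_{i=1}^r h_i(t)\ast x_i(t),\qquad h_i(t)=\sum_{l=1}^{s_i}c_l^i\,\delta(t-\overline{\tau}_l^i),
\end{align}
where the waveforms $x_i$, the amplitudes $c_l^i$ and the continuous delays $\overline{\tau}_l^i$ are all unknown. This is the \textit{off-the-grid blind deconvolution and demixing} (OBDD) problem of Daei et al.~\cite{daei}. Suppose that user $i$ encodes a message of length $k_i$ with a random codebook, and let $k_+=\max_i k_i$ and $k_-=\min_i k_i$. The main result \cite[Theorem~1]{daei} says that a convex program succeeds with about $\frac{k_+}{k_-}\sum_i s_ik_i$ samples, up to coherence and logarithmic factors. Our purpose is to prove that theorem simply.

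\subsection{Related Works}
Cand\`es and Fernandez-Granda \cite{cfg} proved that separated spikes can be recovered from low-pass data. They built a dual certificate from the squared Fej\'er kernel. Tang et al.~\cite{tbsr} randomized this certificate to handle missing samples, assuming random signs. For blind deconvolution with one user, $s$ paths and a $k$-dimensional subspace, the same method needs $\mathcal{O}(s^2k^2)$ samples up to logarithms \cite{chi}. It needs $\mathcal{O}(sk)$ samples if every path carries an independent random vector \cite{ytw}. The proof in \cite{daei} extends this method to $r$ users, and we know of no other proof of their theorem.

Random signs can also be avoided by a golfing scheme, which builds the certificate in several rounds. Poon, Keriven and Peyr\'e \cite{pkp} do this for a fixed signal and identically distributed measurements. The OBDD measurements are not identically distributed, since each has its own fixed frequency. Golfing is used for blind super-resolution and demixing in \cite{vhl,mvhl}, but for a different program, based on nuclear norms of Hankel matrices.

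A second approach shows that the null space of the measurements contains no descent direction of the objective \cite{crpw}. The work closest to ours in strategy is that of Heckel and Soltanolkotabi \cite{hs}. They take this approach off the grid for Gaussian and similar random projections. For bounded measurements such as subsampling, their guarantee assumes random signs. On a grid, null spaces of bounded random measurements are well understood \cite{gmpt,rv,hr}.

\subsection{Contributions and Key Differences to Prior Works}
The proof in \cite{daei} has fifteen lemmas. It inverts a random block matrix, controls a random polynomial and three of its derivatives by matrix concentration, and estimates a convolved Fej\'er kernel. It also imports estimates from \cite{cfg,tbsr,ytw}. We replace all of this by two separate steps.
\begin{enumerate}
\item \textit{A deterministic step.} Every descent direction, scaled to a prescribed Euclidean length, lies in the convex hull of a small fixed set of atoms (Proposition~\ref{prop.descent}). This follows from one interpolation lemma (Lemma~\ref{lem.interp}).
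\item \textit{A random step.} That convex hull contains no null vector of this length (Lemma~\ref{lem.null}). This uses Hoeffding's inequality and a union bound.
\end{enumerate}
The first step does not involve the codebooks, and the second does not involve the signal. For this reason the guarantee holds for all signals at once.

Several ingredients are borrowed. Interpolating by shifted kernels with a derivative correction, and checking near and far regions, is the scheme of \cite{cfg}. The use of $L^1$ bounds on such interpolants comes from \cite{minimax}, and the passage to a grid by Bernstein's inequality comes from \cite{btr}. Lemma~\ref{lem.null} is a bound of a known type \cite{gmpt,rv,hr}. We prove it by Maurey's sampling method \cite{pisier}, following the margin argument of Schapire et al.~\cite{sfbl}. Sampling at many scales also appears in \cite{hr}. What we add is the reduction of OBDD to such a bound, and a short proof of the interpolation lemma at the separation used in \cite{daei}.

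\subsection{Applications}
In the sensing and over-the-air computation systems described in \cite{daei}, messages may come from finite constellations and may be correlated across users. A codebook is also typically drawn once and then reused. Theorem~\ref{thm.main} covers these situations, because it places no distribution on the messages or the channels.

\subsection{Outline}
Section~\ref{sec.problem} recalls the lifted model. Section~\ref{sec.method} gives the convex program and describes its descent directions. Section~\ref{sec.guarantee} states the guarantee and deduces \cite[Theorem~1]{daei} from it, and Section~\ref{sec.conclusion} concludes. The remaining proofs are in the appendices.

\subsection{Notation}
We write $j=\sqrt{-1}$, and logarithms are natural. The superscripts $*$, $\mathsf{T}$ and $\mathsf{H}$ denote conjugate, transpose and conjugate transpose. We set $\langle\mx{A},\mx{B}\rangle_{\mathbb{R}}={\rm Re}\,{\rm trace}(\mx{B}^{\mathsf{H}}\mx{A})$. For matrix tuples $\tup{Z}=(\mx{Z}_i)_{i=1}^r$ this inner product is summed over the blocks, and $\|\cdot\|_{\rm F}$ is the associated norm.

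A \emph{polynomial} always means a function $\mx{p}(\tau)=\sum_{|n|\le 2M}\mx{p}_n{\rm e}^{j2\pi n\tau}$ with vector coefficients, and $\|\mx{p}\|_{\sup}=\max_\tau\|\mx{p}(\tau)\|_2$. Besides basic Fourier analysis, separation of convex sets and Brouwer's fixed point theorem, we use two classical facts.
\begin{itemize}
\item \textbf{Bernstein's inequality} \cite{zygmund}: every polynomial satisfies $\|\mx{p}'\|_{\sup}\le 4\pi M\|\mx{p}\|_{\sup}$. This is the scalar inequality applied to $\mx{f}^{\mathsf{H}}\mx{p}$ for unit vectors $\mx{f}$.
\item \textbf{Hoeffding's inequality} \cite{hoeffding}: the average of $m$ i.i.d.\ complex random variables of modulus at most one differs from its mean by more than $\epsilon$ with probability at most $4{\rm e}^{-m\epsilon^2/4}$. This is the real inequality applied to the real and imaginary parts.
\end{itemize}

\section{Problem Formulation}\label{sec.problem}
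We use the model of \cite{daei}. The receiver takes $N=4M+1$ equispaced samples of the Fourier transform of \eqref{eq.model}, indexed by $n=-2M,\ldots,2M$. User $i$ has a message $\mx{f}_i\in\mathbb{C}^{k_i}$ with $\|\mx{f}_i\|_2=1$, and a known codebook whose $n$-th row is $(\mx{b}_n^i)^{\mathsf{T}}$. Its channel has $s_i\ge1$ paths, with nonzero amplitudes $c_l^i$ and normalized delays $\tau_l^i\in[0,1)$. The samples are
\begin{align*}
y_n=\sum_{i=1}^r\sum_{l=1}^{s_i}c_l^i\,{\rm e}^{-j2\pi n\tau_l^i}\,(\mx{b}_n^i)^{\mathsf{T}}\mx{f}_i .
\end{align*}
Let $\mx{a}(\tau)=({\rm e}^{-j2\pi n\tau})_{|n|\le2M}$, and let $\mx{e}_n$, $|n|\le 2M$, be the coordinate vectors of $\mathbb{C}^N$. The unknown is lifted to the tuple $\tup{H}=(\mx{H}_i)_{i=1}^r$. Then $\mx{y}=\mathcal{B}(\tup{H})$, where
\begin{align}\label{eq.lift}
\mx{H}_i=\sum_{l=1}^{s_i}c_l^i\,\mx{f}_i\,\mx{a}(\tau_l^i)^{\mathsf{T}}\in\mathbb{C}^{k_i\times N},\qquad
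\mathcal{B}(\tup{Z})_n=\sum_{i=1}^r(\mx{b}_n^i)^{\mathsf{T}}\mx{Z}_i\mx{e}_n .
\end{align}
The minimum separation is $\Delta=\min_i\min_{l\ne l'}|\tau_l^i-\tau_{l'}^i|$, with distances taken modulo one. Delays of different users may coincide.

\section{Proposed Method of Proof}\label{sec.method}
Let $\mathcal{A}_i=\{\mx{f}\mx{a}(\tau)^{\mathsf{T}}:\mx{f}\in\mathbb{C}^{k_i},\ \|\mx{f}\|_2=1,\ \tau\in[0,1)\}$, with atomic norm $\|\mx{Z}\|_{\mathcal{A}_i}=\inf\{t>0:\mx{Z}\in t\,{\rm conv}(\mathcal{A}_i)\}$. The program of \cite{daei} is
\begin{align}\label{eq.primal}
\min_{\tup{Z}}\ \|\tup{Z}\|_{\mathcal{A}}:=\sum_{i=1}^r\|\mx{Z}_i\|_{\mathcal{A}_i}\quad{\rm s.t.}\quad\mathcal{B}(\tup{Z})=\mx{y}.
\end{align}
Call $\tup{W}\neq\mx{0}$ a \emph{descent direction} if $\|\tup{H}+\tup{W}\|_{\mathcal{A}}\le\|\tup{H}\|_{\mathcal{A}}$. Then $\tup{H}$ is the unique solution of \eqref{eq.primal} exactly when no descent direction satisfies $\mathcal{B}(\tup{W})=\mx{0}$.

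We describe the descent directions through a finite set $\mathcal{D}$ that does not depend on $\tup{H}$. It consists of the tuples with a single nonzero block of the form $\mx{f}\mx{a}(\tau)^{\mathsf{T}}$, where $\mx{f}$ is a coordinate vector multiplied by $\pm1$ or $\pm j$, and $\tau$ is a multiple of $\frac{1}{13M}$. Thus $\mathcal{D}=-\mathcal{D}$ and $|\mathcal{D}|\le52M\sum_ik_i$.

\begin{prop}\label{prop.descent}
There is an absolute constant $C_1$ with the following property. If $\Delta\ge\frac1M$ and $\sum_is_i\le s$, then every descent direction $\tup{W}$ satisfies
\begin{align}\label{eq.V}
\tup{V}:=\sqrt{\frac{M}{C_1k_+s}}\;\frac{\tup{W}}{\|\tup{W}\|_{\rm F}}\ \in\ {\rm conv}(\mathcal{D}).
\end{align}
\end{prop}
Proof. See Appendix~\ref{app.prop}.

\begin{rem}(Intuition behind Proposition~\ref{prop.descent})
A descent direction $\mx{w}$ of the $\ell_1$ norm at an $s$-sparse vector satisfies $\|\mx{w}\|_1\le2\sqrt{s}\|\mx{w}\|_2$. Proposition~\ref{prop.descent} is the off-the-grid version of this inequality. The grid is used only in the analysis. The true delays and the program \eqref{eq.primal} remain continuous.
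\end{rem}

\section{Performance Guarantee}\label{sec.guarantee}
Stack $\mx{b}_n^1,\ldots,\mx{b}_n^r$ into one vector $\mx{b}_n$. We make three assumptions on the codebooks.
\begin{enumerate}
\item \textbf{Independence}: the vectors $\mx{b}_n$, $|n|\le2M$, are independent.
\item \textbf{Isotropy property}: $\mathbb{E}[\mx{b}_n\mx{b}_n^{\mathsf{H}}]=\mx{I}$.
\item \textbf{Incoherence property}: $\|\mx{b}_n\|_\infty^2\le\mu_+$ almost surely. By isotropy, $\mu_+\ge1$.
\end{enumerate}
These hold for the codebooks of \cite{daei}, which are independent across users and have i.i.d., centered, isotropic and incoherent rows. Centering is implicit there; see Remark~\ref{rem.center}.

\begin{thm}\label{thm.main}
There is an absolute constant $C$ with the following property. Let $M\ge3$, $s\ge r$ and $0<\delta<1$, and suppose that the codebooks satisfy Assumptions 1--3. If
\begin{align}\label{eq.sample}
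M\ge C\mu_+k_+s\Big(\log^3M+\log\frac1\delta\Big),
\end{align}
then the following holds with probability at least $1-\delta$. For all messages, amplitudes and delays with $\sum_is_i\le s$ and $\Delta\ge\frac1M$, the tuple $\tup{H}$ is the unique solution of \eqref{eq.primal}.
\end{thm}
Proof. See Appendix~\ref{app.thm}.

\begin{cor}[{\cite[Theorem~1]{daei}}]\label{cor.daei}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\Delta\ge\frac1M$, $M>71$ and $0<\delta<1$. Suppose that the codebooks are independent and that each has i.i.d.\ centered rows, with $\mathbb{E}[\mx{b}_n^i(\mx{b}_n^i)^{\mathsf{H}}]=\mx{I}_{k_i}$ and $0<\mu_-\le\|\mx{b}_n^i\|_\infty^2\le\mu_+$. Let the messages be independent and uniform on the complex unit spheres, and put $S=\sum_is_ik_i$. If
\begin{align}\label{eq.daei}
M\ge c_1\mu_+S\,\frac{k_+}{k_-}\log\Big(1+c_2\frac{\mu_+^2S}{\mu_-}\Big)\log\Big(\frac{MS}{\delta}\Big)\log^2\Big(\frac{Mk_+}{\delta}\Big),
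\end{align}
then $\tup{H}$ is the unique solution of \eqref{eq.primal} with probability at least $1-\delta$.
\end{cor}
\begin{proof}
Take $c_1=C$, $c_2=2$ and $s=\sum_is_i$. Then $Sk_+/k_-\ge k_+s$. The first logarithm in \eqref{eq.daei} exceeds one, because $\mu_+\ge\max\{1,\mu_-\}$. The other logarithms have product at least $\log^3(M/\delta)\ge\log^3M+\log(1/\delta)$. So \eqref{eq.sample} holds, and Theorem~\ref{thm.main} applies to every realization of the messages.
\end{proof}

\begin{rem}(Discussion about the assumptions)\label{rem.center}
The statement of \cite[Theorem~1]{daei} does not mention centering. Its proof uses $\mathbb{E}[\mx{b}_n^m(\mx{b}_n^i)^{\mathsf{H}}]=\mx{0}$ for $m\ne i$ to compute the mean of the random kernels, and it uses $\mathbb{E}\mx{b}_n^i=\mx{0}$ in the proof of Lemma~3. Some such condition is necessary. Take $r=2$, $k_1=k_2=1$ and $b_n^1=b_n^2=1$ for all $n$. These codebooks are independent, each is isotropic, and $\mu_\pm=1$. However, $(\mx{H}_1+\mx{H}_2,\mx{0})$ is feasible and costs no more than $\tup{H}$, so unique recovery fails for every $M$.

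Non-centered codebooks can still be treated. If the users are independent and each is isotropic, then $\mathbb{E}[\mx{b}_n\mx{b}_n^{\mathsf{H}}]\succeq\gamma\mx{I}$ with $\gamma=1-\max_{i,n}\|\mathbb{E}\mx{b}_n^i\|_2^2$. Our proof needs only the lower bound $\succeq\mx{I}$ in Assumption~2. By rescaling, Theorem~\ref{thm.main} therefore holds with $\mu_+/\gamma$ in place of $\mu_+$ whenever $\gamma>0$.
\end{rem}

\begin{rem}(Comparison with \cite{daei} and \cite{tbsr})
The bound \eqref{eq.sample} has three logarithmic factors in place of four, and it does not involve $\mu_-$. Dispensing with random messages also avoids a difficulty in \cite{daei}. The proofs of Lemmas 6 and 7 there treat the vectors ${\rm sgn}(c_l^i)\mx{f}_i$ as independent, although the paths of one user share $\mx{f}_i$.

For $r=k_1=1$, let $b_n$ equal $\theta^{-1/2}$ with probability $\theta$ and zero otherwise. This is the random sampling model of \cite{tbsr}, with $\mu_+=1/\theta$. Theorem~\ref{thm.main} gives recovery for all sign patterns from $\mathcal{O}(s\log^3M+s\log\frac1\delta)$ expected samples.
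\end{rem}

\section{Conclusion and Future Directions}\label{sec.conclusion}
Exact recovery in OBDD follows from a deterministic description of the descent directions and a counting bound for the null space. We have treated only noiseless data, as does \cite[Theorem~1]{daei}, and we have not optimized the constants. It would be interesting to know how far the factor $\log^3M$ can be reduced, and whether $k_+\sum_is_i$ can be replaced by $\sum_is_ik_i$ for the unweighted program \eqref{eq.primal}.

\appendices

\section{Proof of Proposition~\ref{prop.descent}}\label{app.prop}
Proof road-map: We test $\tup{W}$ against an arbitrary linear functional that is bounded on $\mathcal{D}$. Such a functional corresponds to bounded polynomials. After scaling, the next lemma turns it into a subgradient of the objective at $\tup{H}$ by a correction of small Euclidean norm.

\begin{lem}\label{lem.interp}
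Let $\tau_1,\ldots,\tau_{s_0}\in[0,1)$ be at least $\frac1M$ apart modulo one, and let $\mx{u}_1,\ldots,\mx{u}_{s_0}\in\mathbb{C}^k$ be unit vectors. For every $\mathbb{C}^k$-valued polynomial $\mx{p}$ with $\|\mx{p}\|_{\sup}\le\frac1{240}$, there is a polynomial $\mx{g}$ such that $\mx{q}=\mx{p}+\mx{g}$ satisfies
\begin{align*}
\mx{q}(\tau_l)=\mx{u}_l\ \text{ for all }l,\qquad\|\mx{q}\|_{\sup}\le1,\qquad\int_0^1\|\mx{g}(\tau)\|_2^2\,d\tau\le\frac{C_0s_0}{M},
\end{align*}
where $C_0$ is an absolute constant.
\end{lem}
Proof. See Appendix~\ref{app.interp}.

Proof details: Identify a matrix $\mx{P}\in\mathbb{C}^{k\times N}$ with the polynomial $\mx{p}(\tau)=\mx{P}\mx{a}^*(\tau)$. Then
\begin{align}\label{eq.pair}
\langle\mx{P},\mx{f}\mx{a}(\tau)^{\mathsf{T}}\rangle_{\mathbb{R}}={\rm Re}\,\mx{f}^{\mathsf{H}}\mx{p}(\tau),\qquad\|\mx{P}\|_{\rm F}^2=\int_0^1\|\mx{p}(\tau)\|_2^2\,d\tau .
\end{align}
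Put $C_1=720^2C_0$. The set ${\rm conv}(\mathcal{D})$ is compact and convex, and it contains $\mx{0}$. By separation, it suffices to prove $\langle\tup{P},\tup{V}\rangle_{\mathbb{R}}\le1$ for every tuple $\tup{P}$ with $\langle\tup{P},\cdot\rangle_{\mathbb{R}}\le1$ on $\mathcal{D}$.

Fix such a $\tup{P}$. By \eqref{eq.pair}, at each grid point the real and imaginary parts of all coordinates of $\mx{p}_i$ lie in $[-1,1]$. Every $\tau$ is within $\frac1{26M}$ of a grid point, so Bernstein's inequality gives
\begin{align*}
\|\mx{p}_i\|_{\sup}\le\sqrt{2k_+}+\frac{4\pi}{26}\|\mx{p}_i\|_{\sup}.
\end{align*}
Since $\frac{4\pi}{26}<\frac12$, we obtain $\|\mx{p}_i\|_{\sup}\le3\sqrt{k_+}$.

For each $i$, apply Lemma~\ref{lem.interp} to $\mx{p}_i/(720\sqrt{k_+})$, with the points $\tau_l^i$ and the unit vectors $(c_l^i/|c_l^i|)\mx{f}_i$. This gives tuples $\tup{G}$ and $\tup{Q}$ with
\begin{align*}
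\tup{Q}=\frac{\tup{P}}{720\sqrt{k_+}}+\tup{G},\qquad\|\tup{G}\|_{\rm F}^2\le\frac{C_0s}{M}.
\end{align*}
By \eqref{eq.pair}, the bounds $\|\mx{q}_i\|_{\sup}\le1$ imply $\langle\tup{Q},\tup{Z}\rangle_{\mathbb{R}}\le\|\tup{Z}\|_{\mathcal{A}}$ for all $\tup{Z}$. The interpolation conditions imply $\langle\tup{Q},\tup{H}\rangle_{\mathbb{R}}=\sum_{i,l}|c_l^i|\ge\|\tup{H}\|_{\mathcal{A}}$. Hence
\begin{align*}
\langle\tup{Q},\tup{W}\rangle_{\mathbb{R}}\le\|\tup{H}+\tup{W}\|_{\mathcal{A}}-\|\tup{H}\|_{\mathcal{A}}\le0 .
\end{align*}
As $\tup{V}$ is a positive multiple of $\tup{W}$, we conclude that
\begin{align*}
\langle\tup{P},\tup{V}\rangle_{\mathbb{R}}\le-720\sqrt{k_+}\,\langle\tup{G},\tup{V}\rangle_{\mathbb{R}}\le720\sqrt{\frac{C_0k_+s}{M}}\;\|\tup{V}\|_{\rm F}=1 .\qquad\square
\end{align*}

\section{Proof of Theorem~\ref{thm.main}}\label{app.thm}
Proof road-map: If recovery fails, Proposition~\ref{prop.descent} gives a long null vector in ${\rm conv}(\mathcal{D})$. The next lemma says that all null vectors in ${\rm conv}(\mathcal{D})$ are short.

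\begin{lem}\label{lem.null}
Let $\mathcal{D}$ be any nonempty finite subset of a finite-dimensional complex vector space. Let $\phi_1,\ldots,\phi_N$ be independent random linear functionals with $|\phi_n|\le1$ on $\mathcal{D}$ almost surely. Define the deterministic function $E(\mx{v})=\sum_n\mathbb{E}|\phi_n(\mx{v})|^2$. With probability at least $1-\delta$, every $\mx{v}\in{\rm conv}(\mathcal{D})$ with $\phi_1(\mx{v})=\cdots=\phi_N(\mx{v})=0$ satisfies
\begin{align}\label{eq.null}
E(\mx{v})\le17\log(12N)\log(N)\log(2|\mathcal{D}|)+\log\frac1\delta+2 .
\end{align}
\end{lem}
Proof. See Appendix~\ref{app.null}.

Proof details: Take the set $\mathcal{D}$ of Section~\ref{sec.method} and the $N$ functionals $\phi_n(\tup{Z})=\mathcal{B}(\tup{Z})_n/\sqrt{\mu_+}$. They are independent by Assumption~1 and bounded by one on $\mathcal{D}$ by Assumption~3. Assumption~2 gives $E(\tup{Z})=\|\tup{Z}\|_{\rm F}^2/\mu_+$.

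We may assume $C\ge1$. Then \eqref{eq.sample} gives $\sum_ik_i\le k_+s\le M$, so $|\mathcal{D}|\le52M^2$. Also $N\le5M$. Hence the right side of \eqref{eq.null} is at most $C_2(\log^3M+\log\frac1\delta)$ for an absolute constant $C_2$.

Work on the event of Lemma~\ref{lem.null}, which depends only on the codebooks. Suppose that some $\tup{H}$ as in the theorem is not the unique solution of \eqref{eq.primal}. Then it has a descent direction $\tup{W}$ with $\mathcal{B}(\tup{W})=\mx{0}$. The tuple $\tup{V}$ in \eqref{eq.V} lies in ${\rm conv}(\mathcal{D})$ and is annihilated by every $\phi_n$. Therefore
\begin{align*}
\frac{M}{C_1\mu_+k_+s}=\frac{\|\tup{V}\|_{\rm F}^2}{\mu_+}\le E(\tup{V})\le C_2\Big(\log^3M+\log\frac1\delta\Big).
\end{align*}
This contradicts \eqref{eq.sample} once $C>C_1C_2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem.interp}}\label{app.interp}
Proof road-map: At each point we place a copy of one kernel, multiplied by an affine function. The kernel is the Fourier transform of the Hann window. Its tails are so small that two telescoping sums control all interactions between the points.

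Proof details: Regard all polynomials as functions of $z=4\pi M\tau$. They have period $4\pi M$, and their frequencies $\frac{n}{2M}$ lie in $[-1,1]$. Derivatives are now taken in $z$, so Bernstein's inequality gives $\|\mx{p}^{(\ell)}\|_{\sup}\le\frac1{240}$ for $\ell=0,1,2$. The points $x=4\pi M(\tau_l+m)$, $m\in\mathbb{Z}$, form a periodic set $\mathcal{X}\subset\mathbb{R}$ with gaps of at least $4\pi$. For such a point write $\mx{u}_x=\mx{u}_l$.

\subsection{The kernel}
Define
\begin{align}\label{eq.K}
K(z)=\int_{-1}^1\cos^2\Big(\frac{\pi\xi}2\Big)\cos(z\xi)\,d\xi=\frac{\pi^2\sin z}{z(\pi^2-z^2)},\qquad w(z)=\frac{\pi^2}{z^2-\pi^2}.
\end{align}
Then $K(0)=1$ and $K(\pi)=\frac12$. We need three estimates:
\begin{align}
&0\le K(z)\le1-\frac{z^2}{2\pi^2}, &&|z|\le\pi,\label{eq.K1}\\
&|zK(z)|\le\min\Big\{\frac\pi2,\,w(z)\Big\}, &&|z|>\pi,\label{eq.K2}\\
&|K^{(\ell)}(z)|\le\frac43\,\frac{w(z)}{|z|},\quad|(zK)^{(\ell)}(z)|\le\frac43\,w(z), &&|z|\ge3\pi,\ \ \ell=0,1,2.\label{eq.K3}
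\end{align}
The lower bound in \eqref{eq.K1} is clear from the closed form. For the upper bound, $(1-\cos z\xi)/z^2$ is non-increasing in $z\in(0,\pi]$ when $|\xi|\le1$. Hence so is $(1-K(z))/z^2$, whose value at $\pi$ is $\frac1{2\pi^2}$. The bound \eqref{eq.K2} follows from $|\sin z|\le\min\{|z|-\pi,1\}$.

For \eqref{eq.K3}, write $K$ and $zK$ as $-{\rm Im}({\rm e}^{jz}\psi)$, with $\psi=w/z$ and $\psi=w$ respectively. In both cases $\lambda=-\psi'/\psi$ is a sum of at most three terms $1/(z-a)$ with $a\in\{0,\pm\pi\}$. So $|\lambda|\le\frac3{2\pi}$ and $|\lambda'|\le\frac3{4\pi^2}$ for $|z|\ge3\pi$. Differentiating ${\rm e}^{jz}\psi$ once or twice multiplies it by $j-\lambda$ or by $(j-\lambda)^2-\lambda'$. Both factors have modulus at most $1+\lambda^2+|\lambda'|\le1+\frac3{\pi^2}<\frac43$.

\subsection{Constructing the interpolant}
Consider coefficients $\bm{\alpha}_x,\bm{\beta}_x\in\mathbb{C}^k$ that are $4\pi M$-periodic in $x\in\mathcal{X}$ and satisfy
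\begin{align}\label{eq.box}
\|\bm{\alpha}_x\|_2\le\frac{16}{15},\qquad\|\bm{\beta}_x\|_2\le\frac1{15}.
\end{align}
These families form a compact convex set of finite dimension. Put
\begin{align*}
\mx{g}_x(z)=\big(\bm{\alpha}_x+(z-x)\bm{\beta}_x\big)K(z-x),\qquad\mx{g}=\sum_{x\in\mathcal{X}}\mx{g}_x,\qquad\mx{q}=\mx{p}+\mx{g},\qquad\mx{v}_x=\mx{q}-\mx{g}_x .
\end{align*}
By \eqref{eq.K3}, the series and its first two derivatives converge locally uniformly.

Let $z=x+d$ with $x\in\mathcal{X}$ and $|d|\le\pi$. Every other point of $\mathcal{X}$ is at least $3\pi$ from $z$. Since $w$ is even, and is decreasing and convex on $(\pi,\infty)$,
\begin{align*}
\sum_{x'\in\mathcal{X}\setminus\{x\}}w(z-x')\le\sum_{m\ge1}\big[w(4\pi m-d)+w(4\pi m+d)\big]\le\sum_{m\ge1}w\big((2m+1)\pi\big)=\sum_{m\ge1}\frac1{4m(m+1)}=\frac14 .
\end{align*}
The second inequality holds because each bracket is largest at $|d|=\pi$. By \eqref{eq.K3}, \eqref{eq.box} and $\pi>3$, it follows for $\ell=0,1,2$ that
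\begin{align}\label{eq.rest}
\|\mx{v}_x^{(\ell)}(z)\|_2\le\frac1{240}+\frac43\Big(\frac{16}{15}\cdot\frac1{3\pi}+\frac1{15}\Big)\frac14\le\frac1{240}+\frac5{81}<\frac1{15}.
\end{align}
Hence the affine map
\begin{align*}
(\bm{\alpha}_x,\bm{\beta}_x)_{x\in\mathcal{X}}\ \longmapsto\ \big(\mx{u}_x-\mx{v}_x(x),\,-\mx{v}_x'(x)\big)_{x\in\mathcal{X}}
\end{align*}
sends the set of periodic families satisfying \eqref{eq.box} into itself. By Brouwer's theorem it has a fixed point, which we use from now on. In particular, $\mx{q}(x)=\bm{\alpha}_x+\mx{v}_x(x)=\mx{u}_x$ for all $x\in\mathcal{X}$.

\subsection{Certifying the bound on $\mx{q}$}
First let $z=x+d$ with $x\in\mathcal{X}$ and $|d|\le\pi$. The fixed point equations give
\begin{align*}
\mx{q}(z)=K(d)\mx{u}_x+\big[\mx{v}_x(z)-\mx{v}_x(x)-d\,\mx{v}_x'(x)\big]+(1-K(d))\big[\mx{v}_x(x)+d\,\mx{v}_x'(x)\big].
\end{align*}
By Taylor's theorem, \eqref{eq.rest} and \eqref{eq.K1}, the first bracket has norm at most $\frac{d^2}{30}\le\frac{\pi^2}{15}(1-K(d))$. The second bracket has norm at most $\frac{1+\pi}{15}$. Since $\pi^2+\pi+1<15$,
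\begin{align*}
\|\mx{q}(z)\|_2\le K(d)+\frac{\pi^2+\pi+1}{15}\,(1-K(d))\le1 .
\end{align*}

Now let $z$ be farther than $\pi$ from $\mathcal{X}$. List $\mathcal{X}$ as $x_0,x_1,\ldots$ in order of distance from $z$. Two of the points $x_0,\ldots,x_m$ are at least $4\pi m$ apart, so $|z-x_m|\ge2\pi m$. By \eqref{eq.K2},
\begin{align*}
\sum_{x\in\mathcal{X}}|(z-x)K(z-x)|\le\frac\pi2+\sum_{m\ge1}\frac1{4m^2-1}=\frac{\pi+1}2 .
\end{align*}
Using \eqref{eq.box} and $|z-x|>\pi$, we obtain
\begin{align*}
\|\mx{q}(z)\|_2\le\frac1{240}+\Big(\frac{16}{15\pi}+\frac1{15}\Big)\frac{\pi+1}2<0.9 .
\end{align*}

\subsection{Certifying the degree and the norm of $\mx{g}$}
The functions $K$ and $zK$ are integrable. By \eqref{eq.K}, the Fourier transform $\widehat K(\xi)=\int K(z){\rm e}^{-jz\xi}dz$ vanishes for $|\xi|>1$. So does $j\widehat K'$, which is the transform of $zK$. Unfolding the periodic sum shows that the $n$-th Fourier coefficient of $\mx{g}$ is
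\begin{align*}
\frac1{4\pi M}\sum_{x\in\mathcal{X}\cap[0,4\pi M)}\widehat{\mx{g}}_x\Big(\frac n{2M}\Big),
\end{align*}
which vanishes for $|n|>2M$. As $\mx{g}$ is continuous, it is a polynomial. Finally, $\|\mx{g}\|_{\sup}\le\|\mx{q}\|_{\sup}+\|\mx{p}\|_{\sup}\le2$. Unfolding again, the mean of $\|\mx{g}\|_2^2$ over a period is at most
\begin{align*}
\frac2{4\pi M}\sum_{x\in\mathcal{X}\cap[0,4\pi M)}\int_{\mathbb{R}}\|\mx{g}_x(z)\|_2\,dz\le\frac{C_0s_0}M,\qquad C_0=\frac1{2\pi}\int_{\mathbb{R}}(2+|z|)\,|K(z)|\,dz<\infty .\qquad\square
\end{align*}

\section{Proof of Lemma~\ref{lem.null}}\label{app.null}
Proof road-map: If a fixed vector is expected to produce many large measurements, then it is very unlikely to produce none. A union bound extends this to all averages of $m$ elements of $\mathcal{D}$, and sampling extends it to ${\rm conv}(\mathcal{D})$. We then integrate over the threshold.

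Proof details: Define the deterministic quantities
\begin{align*}
T(\mx{v},\epsilon)=\sum_{n=1}^N\mathbb{P}\big(|\phi_n(\mx{v})|>\epsilon\big),\qquad\epsilon_m=2\sqrt{\frac{\log(12N)}m},\qquad L_m=m\log(2|\mathcal{D}|)+\log\frac1\delta .
\end{align*}

\subsection{The union bound}
For a fixed vector $\mx{z}$, independence gives
\begin{align*}
\mathbb{P}\Big(\max_n|\phi_n(\mx{z})|\le\epsilon\Big)=\prod_n\Big(1-\mathbb{P}\big(|\phi_n(\mx{z})|>\epsilon\big)\Big)\le{\rm e}^{-T(\mx{z},\epsilon)}.
\end{align*}
Let $\mathcal{D}_m$ be the set of averages of $m$ elements of $\mathcal{D}$, with repetitions allowed. Then $\sum_{m\ge1}|\mathcal{D}_m|{\rm e}^{-L_m}\le\sum_{m\ge1}2^{-m}\delta=\delta$. Take a union bound over all $m\ge1$ and all $\mx{z}\in\mathcal{D}_m$ with $T(\mx{z},\epsilon_m)>L_m$. With probability at least $1-\delta$, we get for every $m\ge1$ and every $\mx{z}\in\mathcal{D}_m$ that
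\begin{align}\label{eq.good}
\max_n|\phi_n(\mx{z})|\le\epsilon_m\quad\Longrightarrow\quad T(\mx{z},\epsilon_m)\le L_m .
\end{align}

\subsection{Sampling}
Fix a realization for which \eqref{eq.good} holds and every $|\phi_n|$ is at most one on $\mathcal{D}$. Let $\mx{v}\in{\rm conv}(\mathcal{D})$ be annihilated by all the $\phi_n$, and let $m\ge1$. Write $\mx{v}$ as the mean of a probability distribution on $\mathcal{D}$, and let $\mx{z}\in\mathcal{D}_m$ be the average of $m$ independent draws from it. For any fixed linear functional $\phi$ with $|\phi|\le1$ on $\mathcal{D}$, Hoeffding's inequality gives
\begin{align}\label{eq.hoeff}
\mathbb{P}_{\mx{z}}\big(|\phi(\mx{z}-\mx{v})|>\epsilon_m\big)\le4{\rm e}^{-m\epsilon_m^2/4}=\frac1{3N}.
\end{align}
We use \eqref{eq.hoeff} twice.
\begin{itemize}
\item Apply it to the $N$ realized functionals, which vanish at $\mx{v}$. Then $\max_n|\phi_n(\mx{z})|\le\epsilon_m$ with probability at least $\frac23$.
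\item Average it over the law of each $\phi_n$ and sum over $n$. This gives $\mathbb{E}_{\mx{z}}T(\mx{z}-\mx{v},\epsilon_m)\le\frac13$. By Markov's inequality, $T(\mx{z}-\mx{v},\epsilon_m)\le1$ with probability at least $\frac23$.
\end{itemize}
Some $\mx{z}\in\mathcal{D}_m$ therefore has both properties. By the triangle inequality and \eqref{eq.good},
\begin{align}\label{eq.tail}
T(\mx{v},2\epsilon_m)\le T(\mx{z},\epsilon_m)+T(\mx{z}-\mx{v},\epsilon_m)\le L_m+1 .
\end{align}

\subsection{Integration}
For $0<u\le1$, take $m=\lceil16\log(12N)/u\rceil\le17\log(12N)/u$. Then $2\epsilon_m\le\sqrt u$, so \eqref{eq.tail} yields
\begin{align*}
T(\mx{v},\sqrt u)\le\frac{17\log(12N)\log(2|\mathcal{D}|)}u+\log\frac1\delta+1 .
\end{align*}
Since $|\phi_n|\le1$ on ${\rm conv}(\mathcal{D})$, we have $E(\mx{v})=\int_0^1T(\mx{v},\sqrt u)\,du$. Use the trivial bound $T\le N$ for $u\le\frac1N$ and the last display for $u>\frac1N$. This gives \eqref{eq.null}. \hfill$\square$

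\end{document}
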